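# Optimal Inapproximability of Deception in Zero-Sum Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opponent who best-responds to our past play is perfectly predictable, but exploiting it can still be intractable. Ahmadi, Blum, Chakarov and Dutz proved that in zero-sum games, the optimal $T$-round payoff against Empirical Risk Minimization (ERM) is NP-hard to approximate within a constant factor or an additive $T^\alpha$, $\alpha<1$. Their payoffs grow with $T$, and they asked whether this is needed. We show that even with payoffs in $\{0,1\}$, it is NP-hard to distinguish an optimum of $T$ from an optimum of at most $T^\delta$, for every $\delta>0$. We then consider games much smaller than the horizon. With four payoff values in $[0,1]$, distinguishing a deception bonus of at least $(1-\varepsilon)T$ from one of at most $\varepsilon T$ is NP-hard for polynomial horizons and PSPACE-hard for exponential horizons. The PSPACE-hardness extends to the long-run average. We also improve their $1/2$-approximation against memory-limited count-based learners to a $(1-\varepsilon)$-approximation, keeping the running time polynomial in the memory length.

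## 1 Introduction

In this paper, we ask how much of the gain from deception an efficient player can collect. We use the model of Ahmadi et al. [1], in which an optimizer plays a normal-form game for $T$ rounds against an opponent who reacts only to the counts of the optimizer's past actions. The main example is ERM, also called Follow-the-Leader or fictitious play. The optimizer may give up payoff now in order to steer the opponent later. What the best such plan earns beyond the best announced mixed strategy is the *deception bonus*.

The hardness theorem of [1] hides a very large payoff behind a satisfiability problem. Is deception still hard when no single round matters much? Does it become easy when a small game is repeated so often that any preparation is negligible? We show that in both cases, essentially the whole payoff can be out of reach.

### 1.1 Our Contributions

Our main results strengthen the hardness theorem of [1, Sect. 7] in the size of the gap, the size of the payoffs and the complexity class (Table 1).

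**Table 1.** Hardness of optimizing against ERM. The constants $\alpha,\delta,\varepsilon\in(0,1)$ are arbitrary, and $c$ is a small absolute constant.

| Result | Game | Payoffs | Error ruled out | Hard for |
|---|---|---|---|---|
| [2] | general-sum | bounded | additive constant | NP |
| [17] | general-sum, size $\le T^\delta$ | bounded | additive $cT$ | NP |
| [1] | zero-sum | growing with $T$ | additive $T^\alpha$; constant factor | NP |
| Thm. 2 | zero-sum | $\{0,1\}$ | additive $T-T^\delta$; factor $T^{1-\delta}$ | NP |
| Cor. 1 | zero-sum, size $\le T^\delta$ | four values in $[0,1]$ | gap $(1-\varepsilon)T$ vs. $\varepsilon T$ | NP |
| Cor. 1 | zero-sum, $T$ in binary | four values in $[0,1]$ | gap $(1-\varepsilon)T$ vs. $\varepsilon T$ | PSPACE |

These bounds are essentially the best possible. With payoffs in $[0,1]$, every sequence has additive error at most $T$. The exact problem lies in NP for unary $T$ and in PSPACE for binary $T$.

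We also give an approximation scheme against memory-limited learners (Theorem 1). Theorems 1 and 2 each answer an open question from [1].

### 1.2 Related work

*Optimizing against Online Learners.* Deng et al. [8] showed that mean-based learners can be exploited beyond the Stackelberg value. Assos et al. [2] proved hardness against ERM in general-sum games, and [3] obtained a linear gap against Multiplicative Weights. Su and Vlatakis-Gkaragkounis [17] extended the linear gap to a class of mean-based learners that includes ERM, even when the optimizer may mix. Overman [12] proved hardness against replicator dynamics in rank-one games. None of these hardness results covers zero-sum games, where best-responding is optimal up to the learner's regret [17]. The closest work to ours is therefore [1]. As in [1,3,17], we use columns whose purpose is to block a payoff when a constraint is violated. A reduction from Independent Set also appears in [17].

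*Local Consistency and Interactive Proofs.* We encode assignments by integer versions of Sherali–Adams tables [16]. Decoding them is an easy case of the principle behind the combinatorial gap theorem of Barto and Kozik [5]. Condon et al. [7] used interactive proofs to show PSPACE-hardness of approximation. Our protocol is built from the proof of IP = PSPACE [11,14] in Shen's form [15], and is arranged to remain sound when most challenges favor the prover. Bishop and Dodis [6] studied a different kind of robustness, against a corrupted channel.

*Shifting.* Our algorithm extends the odd/even block argument of [1] by the shifting technique [4,10]. The added ingredient is a dynamic program that processes many blocks at once.

## 2 Model

The optimizer has $k_A$ actions (rows) and the opponent has $k_B$ actions (columns). The optimizer's payoff is $u(a,b)$, and "payoffs" always refers to these numbers. In a zero-sum game the opponent receives $-u(a,b)$. We write $\mathrm{OPT}(T)$ for the largest expected total payoff of a sequence of $T$ rows.

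**Definition 1 (Memory-limited count-based learner [1]).** Such a learner plays a mixed action $f_m(x)$, where $x$ is the count vector of the optimizer's last $m$ actions, or of all its actions if there are fewer. As in [1], we assume $f_m$ can be evaluated in time $O(k_Ak_B)$.

**Definition 2 (ERM in a zero-sum game).** If each row $a$ has been played $x_a$ times, the *load* of column $b$ is $\sum_a x_a u(a,b)$. ERM plays the leftmost column of minimum load.

The load is a linear form whose coefficients are the column's payoffs, so we may define a column by giving its load. A positive affine change of all payoffs does not affect ERM.

**Definition 3 (Deception bonus [1]).** In a zero-sum game with minimax value $v$, the deception bonus is $\mathrm{OPT}(T)-vT$.

## 3 Approximation Scheme for Memory-Limited Count-Based Learners

The $1/2$-approximation of [1] gives up every second block of $m$ rounds. We give up only one block in $L$. For $n\le Lm$, let $F(n)$ be the best expected payoff of a sequence of length $n$. Let $G(n)$ be the same quantity when the first $m$ rounds are not counted. Both can be computed by scanning all $L$ blocks in parallel, so that an action entering the window is chosen together with the action leaving it. The proof is in Appendix A.

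**Algorithm 1.**

1. Set $L=\lceil1/\varepsilon\rceil$.
2. For each $o\in\{1,\dots,L\}$, cut the horizon after rounds $om,(o+L)m,(o+2L)m,\dots$. Fill the first piece with a sequence attaining $F$, and every other piece with a sequence attaining $G$.
3. Output the concatenation whose $F$ and $G$ values have the largest sum, described as a prefix, a repeated piece and a suffix.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and suppose payoffs are nonnegative. Against any count-based learner with memory $m$, Algorithm 1 earns at least $(1-\varepsilon)\mathrm{OPT}(T)$ in expectation. It uses $O(L^2k_A^{L+1}k_B(m+1)^{2k_AL})$ arithmetic operations.*

## 4 Hardness Results

From now on, games are zero-sum and the opponent uses ERM. Omitted proofs are in Appendices B and C.

### 4.1 Win-Lose Games

**Theorem 2.** *Fix $\delta\in(0,1)$. Given a game with payoffs in $\{0,1\}$ and $T$ in unary, it is NP-hard to distinguish $\mathrm{OPT}(T)=T$ from $\mathrm{OPT}(T)\le T^\delta$.*

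Applying the theorem with $\delta/2$ rules out both a factor $T^{1-\delta}$ and an additive error $T-T^\delta$.

These games are necessarily large. If no column is identically zero, best-responding earns $T$. Otherwise ERM never returns to a column that has paid, and $\mathrm{OPT}(T)<k_B$. Small games need a different construction.

### 4.2 Small Games and Long Horizons

**Theorem 3.** *Fix an integer $H\ge2$ and $\varepsilon\in(0,1)$. Among games with payoffs in $\{-1,0,1,H\}$, call a game* exploitable *if $\mathrm{OPT}(T)\ge(H-\varepsilon)T$ for all $T\ge k_A$.*

1. *It is NP-hard to distinguish exploitable games from games with $\mathrm{OPT}(T)\le(1+\varepsilon)T$ for all $T\ge k_A$.*
2. *It is PSPACE-hard to distinguish exploitable games from games with $\mathrm{OPT}(T)\le(1+\varepsilon)T$ for all $T\ge2^{k_A}$.*

**Corollary 1.** *Fix $\varepsilon,\delta\in(0,1)$. For games with payoffs in a fixed four-element subset of $[0,1]$, consider distinguishing a deception bonus of at least $(1-\varepsilon)T$ from $\mathrm{OPT}(T)\le\varepsilon T$. This is NP-hard for unary $T$, even if $k_A,k_B\le T^\delta$. It is PSPACE-hard for binary $T$, and also when the two alternatives are required for all sufficiently large $T$. Deciding whether $\mathrm{OPT}(T)$ reaches a given threshold is NP-complete for unary $T$ and PSPACE-complete for binary $T$.*

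There are two obstacles to proving Theorem 3. First, in a zero-sum game the entries that pay the optimizer also steer the opponent, so collecting a payoff disturbs the constraints. Second, ERM compares homogeneous linear forms. It cannot tell a count vector from its multiples, so a patient optimizer can scale up a fractional solution. We separate these issues through an intermediate problem.

**Definition 4 (Counter system).** A *counter system* consists of a finite set $O$ of operations and a finite set $\mathcal G$ of linear forms on $\mathbb Z^O$ with coefficients in $\{-1,0,1\}$. Two of the operations are *start* and *tick*, with counts $s$ and $\tau$. A vector $x\in\mathbb N^O$ is *valid* if $g(x)\ge0$ for all $g\in\mathcal G$.

- A *run* is an infinite sequence $x^0,x^1,\dots$ of valid vectors in which $x^\tau$ has start count $1$ and tick count $\tau$, and in which $x^0$ and all $x^{\tau+1}-x^\tau$ lie in $\{0,1\}^O$.
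- A *chain* is a set of vectors that is totally ordered coordinatewise. The system is *$(S,P)$-sparse* if, for every real $X\ge0$, every chain of valid vectors with $1\le s\le S$ has at most $X/S+P$ distinct tick counts in $[0,X]$.

The first lemma builds a game in which almost every large payoff certifies validity. Playing with $s=0$ or $s>S$ remains possible, but makes large payoffs rare.

**Lemma 1.** *Fix $H,\varepsilon$ as in Theorem 3, and let $W=\lceil2(H+2)^2/\varepsilon\rceil$ and $S=W^2$. Given a counter system, let $q=|O|+S+2$. One can construct in polynomial time a game with payoffs in $\{-1,0,1,H\}$ and $k_A\ge qW$ such that:*

1. *if the system has a run, the game is exploitable;*
2. *if the system is $(S,P)$-sparse, then $\mathrm{OPT}(T)\le(1+\varepsilon)T$ for all $T\ge S(qP+2)$.*

**Lemma 2.** *For fixed $S\ge3$, it is NP-hard to distinguish systems with a run from $(S,0)$-sparse systems.*

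**Lemma 3.** *For fixed $S\ge3$, it is PSPACE-hard to distinguish systems with a run from $(S,2^{|O|})$-sparse systems.*

In Lemma 3, a valid vector stores $s$ accepted transcripts of an interactive proof, and the tick count is tied to the sum of their challenges. The optimizer can trade favorable challenges between transcripts. We therefore use a protocol in which cheating requires luck at almost every stage, so that at some stage all $s$ transcripts must be lucky together.

*Proof of Theorem 3.* Combine Lemma 1 with Lemmas 2 and 3. We have $S,|O|\le q$ and $k_A\ge32q$. The threshold $S(qP+2)$ is thus $2S\le k_A$ in the first case, and at most $q(q2^q+2)\le2^{k_A}$ in the second. ∎

*Proof of Corollary 1.* Apply Theorem 3 with error $1/2$ and $H+1\ge3/\varepsilon$, and replace $u$ by $(u+1)/(H+1)$. The game of Lemma 1 has columns with no entry $H$, so its value now lies in $[0,2/(H+1)]$. This gives the stated gap. Take $T=(k_A+k_B)^{\lceil1/\delta\rceil}$ in the unary case and $T=2^{k_A}$ in the binary case.

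For membership, guess the rows one at a time, storing only the counts and the total payoff. This takes polynomial time for unary $T$ and polynomial space for binary $T$, and NPSPACE = PSPACE [13]. ∎

*Remark 1.* Like [1], we break ties in a fixed order. For a given horizon, this assumption can be removed at the cost of more payoff values. In our integer games, add $j/(2Tk_B)$ to every entry of the $j$th column. After round 1 there are then no ties, and ERM chooses as before. So $\mathrm{OPT}(T)$ changes by $O(1)$ under any tie-breaking rule.

## 5 Discussion and Future Work

We showed that bounded payoffs and long horizons do not make ERM easy to exploit in zero-sum games. In contrast, when $k_A$ is fixed, any memory-limited count-based learner can be exploited almost optimally in time polynomial in its memory.

*Open questions and future work.* Theorem 3 uses four payoff values, and two cannot suffice for small games. We do not know whether three suffice. We also do not know whether, for fixed $k_A$, the running time in Theorem 1 can be made polynomial in both $m$ and $1/\varepsilon$.

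## A Proof from Section 3

*Proof of Theorem 1.*

**Computing $F$ and $G$.** Split $n\le Lm$ rounds into $L$ consecutive blocks of length $m$, where the final blocks may be short or empty. Let $C_i$ be the count vector of block $i$. Let $D_i(p)$ be the count vector of its first $p$ rounds, or of the whole block if it is shorter. Set $C_0=D_0(p)=0$. For $0\le p<m$, the learner's window in round $(i-1)m+p+1$ has count vector
$$C_{i-1}-D_{i-1}(p)+D_i(p).\tag{1}$$

Enumerate all choices of $(C_1,\dots,C_L)$. For each, form a layered graph whose vertices in layer $p$ are the possible tuples $(D_1(p),\dots,D_L(p))$ with $D_i(p)\le C_i$. An edge chooses one action for each block that has a round $p+1$. Its weight is the total expected payoff of these rounds, which is determined by (1). When computing $G$, we omit block 1 from the weight.

Paths from zero to $(C_1,\dots,C_L)$ correspond exactly to sequences with these block counts. A heaviest path over all choices therefore gives the required value and a sequence attaining it.

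**Approximation.** After the first $m$ rounds of a piece, the window lies inside that piece. Since payoffs are nonnegative, each concatenation earns at least the sum of its $F$ and $G$ values.

Fix an optimal sequence. For offset $o$, that sum is at least what the optimal sequence earns outside blocks $o+1,o+1+L,\dots$ of the horizon. These sets of blocks are disjoint for different $o$. One of them therefore carries at most $\mathrm{OPT}(T)/L$.

**Time Complexity.** There are at most $(m+1)^{(k_A-1)L}$ graphs. Each has $m+1$ layers of at most that many vertices. A vertex has at most $k_A^L$ outgoing edges, each evaluated in time $O(Lk_Ak_B)$. The algorithm needs at most $3L$ values of $F$ and $G$. ∎

## B Proof from Section 4.1

*Proof of Theorem 2.* We use the following theorem [9,18]. For every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number $\alpha\ge n^{1-\eta}$ from those with $\alpha\le n^\eta$. Fix an integer $c\ge1+2/\delta$ and take $\eta=1/c$.

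Given a graph on vertex set $V$, create the following columns from left to right: one for each vertex, one for each tuple in $V^c$, and an all-zero column. The rows are as follows, with all unlisted payoffs equal to $0$.

- For each vertex $v$, row $\mathrm{in}_v$ pays $1$ in column $v$ and in every tuple containing a neighbor of $v$.
- For each vertex $v$, row $\mathrm{out}_v$ pays $1$ in column $v$ and in every tuple containing $v$.
- Each tuple has a row that pays $1$ in its own column only.

Because of the last column, ERM always plays the leftmost column of load zero. In particular, each column pays at most once. We claim that
$$\mathrm{OPT}(T)=\min\{T,\;n+\alpha^c\}.$$

For the lower bound, let $J$ be a maximum independent set. Go through the vertices in order, playing $\mathrm{in}_v$ if $v\in J$ and $\mathrm{out}_v$ otherwise. The tuples of load zero are now exactly those in $J^c$. Play their rows in order. Every one of these rounds pays $1$.

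For the upper bound, note that no tuple column is played until all vertex columns have positive load. At that moment, let $J$ be the set of vertices $v$ such that the optimizer has played neither $\mathrm{out}_v$ nor $\mathrm{in}_w$ for any neighbor $w$ of $v$. For every $v\in J$ it must have played $\mathrm{in}_v$, so $J$ is independent. Only tuples in $J^c$ can still pay. This proves the claim.

Set $T=n^{c-1}$. If $\alpha\ge n^{1-1/c}$, then $\mathrm{OPT}(T)=T$. If $\alpha\le n^{1/c}$ and $n\ge2$, then $\mathrm{OPT}(T)\le2n\le T^\delta$. ∎

## C Proofs from Section 4.2

### C.1 From Counter Systems to Games

*Proof of Lemma 1.*

**Construction.** The game has a row for every operation. For each *phase* $j\in[q]$, it also has a *lure* row $\ell_j$ and *harvest* rows $h_{j,1},\dots,h_{j,W}$. We use the same symbol for a row and for its count before the current round. For $I\subseteq[W]$, put $h_j(I)=\sum_{w\in I}h_{j,w}$. Let
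$$\mathcal G_j=\mathcal G\cup\{\pm(h_{i,w}-\tau-\mathbf 1[i<j]\,s):\ i\ne j,\ w\in[W]\}.$$

Phase $j$ has the following columns.

| Type | Load | Range |
|---|---|---|
| prize $(j,w)$ | $Hh_{j,w}-\ell_j$ | $w\in[W]$ |
| constraint guard | $h_j(I)-\ell_j+g$ | $\lvert I\rvert=H$, $g\in\mathcal G_j$ |
| clock guard | $h_j(I)-\ell_j+(H-\lvert I\rvert)\tau$ | $\lvert I\rvert\in\{H-1,H+1\}$ |

All prizes come first, in lexicographic order. No form in $\mathcal G_j$ involves a row of phase $j$, so every guard has payoffs in $\{-1,0,1\}$. As $W$ is constant, the game has polynomial size.

Call a round a *hit* if row $h_{j,w}$ meets prize $(j,w)$. A hit pays $H$, and every other round pays between $-1$ and $1$.

**Part 1.** The optimizer plays in cycles $\tau=0,1,\dots$. In cycle $\tau$ it first plays at most $|O|$ operations to reach $x^\tau$. Then, for $j=1,\dots,q$, it plays $\ell_j$ exactly $H$ times, followed by $h_{j,1},\dots,h_{j,W}$.

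Consider the moment just before it plays $h_{j,w}$. For $i\ne j$, put $e_i=\mathbf 1[i<j]$. Every harvest count in phase $i$ is $\tau+e_i$, and $\ell_i=H(\tau+e_i)$. In phase $j$ we have $h_{j,w'}=\tau+\mathbf 1[w'<w]$ and $\ell_j=H(\tau+1)$. The loads are as follows.

- Prize $(j,w')$ has load $0$ for $w'<w$, and load $-H$ otherwise.
- Every guard of phase $j$ has load at least $-H$, because $h_j(I)\ge|I|\tau$ and all forms in $\mathcal G_j$ are nonnegative.
- In a phase $i\ne j$, prizes have load $0$, and clock guards have load $(|I|-H)e_i\ge-1$. A constraint guard has load $g$. This is at least $-1$, because $x^\tau$ is valid, $s=1$, and all harvest counts lie in $\{\tau,\tau+1\}$.

So ERM plays prize $(j,w)$, and every harvest round is a hit.

A cycle has $qW$ hits and at most $q(H+1)$ other rounds. For $T\ge qW$, the first $T$ rounds meet at most $T/(qW)+1\le2T/(qW)$ cycles. Each round that is not a hit falls short of $H$ by at most $H+1$. The payoff is therefore at least
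$$HT-2(H+1)^2T/W\ge(H-\varepsilon)T.$$

**Part 2.** Fix any sequence of $T$ rows. At a hit on $(j,w)$, the count $\mu=h_{j,w}$ is the smallest harvest count in phase $j$. Call the hit *checked* if at least $H+1$ harvest rows of that phase have count $\mu$.

*Unchecked hits.* The sum of the $H$ smallest harvest counts in phase $j$ never decreases. An unchecked hit in that phase raises it by one, since the $(H+1)$st smallest count is then at least $\mu+1$. The sum never exceeds $(H/W)\sum_wh_{j,w}$. Summing over phases, there are at most $HT/W$ unchecked hits.

*Checked hits.* Compare the prize with the guards of phase $j$ whose set $I$ consists of rows of count $\mu$. The constraint guards give $g\ge0$ for every $g\in\mathcal G_j$. The clock guards give $(H-|I|)(\tau-\mu)\ge0$ for both signs of $H-|I|$. Hence, at a checked hit, the operation counts are valid and
$$h_{j,w}=\tau,\qquad h_{i,w'}=\tau+\mathbf 1[i<j]\,s\quad(i\ne j,\ w'\in[W]).\tag{2}$$

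Give this hit the *label* $(\tau,j)$. The hit raises $h_{j,w}$ above $\tau$, so each label is used at most $W$ times. We now count checked hits according to $s$.

*Case $s>S$.* Take two such hits with different labels, and mark the later one with primes. We use (2) to show that they are at least $S$ rounds apart.

- If $j<j'$, then $h_{j,w}$ grows from $\tau$ to $\tau'+s'>\tau+S$.
- If $j>j'$, then $h_{j',w'}$ goes from $\tau+s$ to $\tau'$. So the tick count grows by more than $S$.
- If $j=j'$, then $\tau'>\tau$. So all $(q-1)W\ge S$ harvest counts outside phase $j$ grow.

This case thus contributes at most $W(T/S+1)$ hits.

*Case $s=0$.* Again take two such hits with different labels. If $j=j'$, then $\tau'>\tau$. If $j\ne j'$, then at the later hit $h_{j,w}$ is at least $\tau+1$ and equals $\tau'$, so again $\tau'>\tau$. By (2), at least $(q-2)W\ge S$ harvest counts grow between the two hits. This case also contributes at most $W(T/S+1)$ hits.

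*Case $1\le s\le S$.* The operation counts at these hits form a chain of valid vectors. By (2), their tick counts are at most $X=T/((q-1)W)$. Each tick count accounts for at most $qW$ hits. By sparsity, this case contributes at most $qW(X/S+P)\le2T/W+qWP$ hits.

In total there are at most $(H+4)T/W+W(qP+2)$ hits. For $T\ge S(qP+2)$, this is at most $(H+5)T/W$. The payoff is then at most
$$T+(H-1)(H+5)T/W\le(1+\varepsilon)T.\qquad∎$$

### C.2 Storing Assignments in Counts

Let $\Phi$ be a 3-CNF formula on variable set $V$. Its *table system* has the operations start and tick, together with operations $\mathrm{add}_{U,\sigma}$ and $\mathrm{del}_{U,\sigma}$ for all $U\subseteq V$ with $|U|\le2S$ and all $\sigma\in\{0,1\}^U$. Write $y_{U,\sigma}=\mathrm{add}_{U,\sigma}-\mathrm{del}_{U,\sigma}$. The constraints are:

- $y_{U,\sigma}\ge0$, and $y_\emptyset=s$;
- $y_{U,\sigma}=y_{U\cup\{v\},\sigma0}+y_{U\cup\{v\},\sigma1}$ for $|U|<2S$ and $v\notin U$, where $\sigma b$ extends $\sigma$ by $v=b$;
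- $y_{U,\sigma}=0$ if $\sigma$ falsifies a clause whose variables all lie in $U$.

Each equation is written as two inequalities. For fixed $S$, this is a counter system of polynomial size.

**Proposition 1.** *Let $S\ge3$. For every valid vector with $1\le s\le S$, there are satisfying assignments $z^1,\dots,z^s$ of $\Phi$ such that*
$$y_{U,\sigma}=|\{e\in[s]:z^e|_U=\sigma\}|\qquad\text{whenever }|U|\le S.\tag{3}$$

*Proof.* Let $Y_U=\{\sigma:y_{U,\sigma}>0\}$. Each table consists of nonnegative integers summing to $s$, so $1\le|Y_U|\le s$. For $U\subseteq U'$, restriction maps $Y_{U'}$ onto $Y_U$.

Starting from the empty set, keep adding a variable as long as doing so increases $|Y_U|$. This stops at a set $U_0$ with $|U_0|\le s-1$. Each $\sigma\in Y_{U_0}$ then has exactly one extension in $Y_{U_0\cup\{v\}}$ for every $v$. These extensions define an assignment $z^\sigma\in\{0,1\}^V$. List $z^\sigma$ with multiplicity $y_{U_0,\sigma}$.

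For $|U|\le S$, the only possible extension of $\sigma$ in $Y_{U_0\cup U}$ is the restriction of $z^\sigma$. It therefore carries the whole weight $y_{U_0,\sigma}$. Summing out the variables of $U_0\setminus U$ gives (3). Applying (3) to the variables of each clause shows that every listed assignment satisfies $\Phi$. ∎

*Proof of Lemma 2.* We reduce from 3-SAT. If $z$ satisfies $\Phi$, play start and each $\mathrm{add}_{U,z|_U}$ once, and then tick forever. This is a run. If $\Phi$ is unsatisfiable, Proposition 1 shows that no valid vector has $1\le s\le S$. ∎

### C.3 A Protocol That Requires Luck at Almost Every Stage

Let $\Psi$ be a fully quantified Boolean formula in prenex form with $n$ variables, whose matrix is a 3-CNF with $c$ clauses. Deciding whether $\Psi$ is true is PSPACE-complete. Set
$$M=n(n+1),\quad d=\max(3c,2n),\quad N=MS+1,\quad\beta=2Nd(M+1).$$
Let $Q=2^\rho$ be the least power of two with $Q\ge NS^3(S\beta)^S$. Let $\mathbb F$ be a prime field of size between $Q$ and $2Q$. All these numbers are polynomial in $|\Psi|$.

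We recall Shen's polynomials [15]. Start with the standard polynomial of degree at most $3c$ that agrees with the matrix on Boolean inputs. Process the quantifiers from the inside out. Before each quantifier, apply
$$f\mapsto(1-x_v)f|_{x_v=0}+x_vf|_{x_v=1}$$
once for each of the $n$ variables. Then replace $f$ by $f|_{x_v=0}\,f|_{x_v=1}$ if the quantifier is $\forall x_v$, and by $1-(1-f|_{x_v=0})(1-f|_{x_v=1})$ if it is $\exists x_v$.

Listed in reverse order, the results are polynomials $f_0,\dots,f_M$ on $\mathbb F^n$ of total degree at most $d$. The polynomial $f_0$ is the constant truth value of $\Psi$, and $f_M$ can be evaluated in polynomial time. For $i<M$,
$$f_i(\xi)=\mathrm{Op}_i\big(\xi,f_{i+1}(\xi^0),f_{i+1}(\xi^1)\big),\tag{4}$$
where $\mathrm{Op}_i$ is one of the three expressions above, and $\xi^b$ is $\xi$ with the coordinate used by $\mathrm{Op}_i$ set to $b$.

A *transcript* has $N$ stages. Stage $t$ consists of a message $\omega_t$ followed by a challenge $r_t\in\{0,\dots,Q-1\}\subseteq\mathbb F$. For each $i=0,\dots,M$, the message contains a polynomial curve $\gamma_{t,i}:\mathbb F\to\mathbb F^n$ of degree at most $2N$ and a univariate polynomial $\phi_{t,i}$ of degree at most $2Nd$. Put $\xi_{t,i}=\gamma_{t,i}(r_t)$ and $v_{t,i}=\phi_{t,i}(r_t)$. We think of these as claiming that $f_i(\xi_{t,i})=v_{t,i}$.

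The transcript is *accepted* if both of the following hold.

- **(V1)** For all $t$, we have $v_{t,0}=1$ and $v_{t,M}=f_M(\xi_{t,M})$.
- **(V2)** For all $t<t'$ and $i<M$, we have $\gamma_{t',i+1}(2t+b)=\xi_{t,i}^b$ for $b=0,1$, and
$$v_{t,i}=\mathrm{Op}_i\big(\xi_{t,i},\phi_{t',i+1}(2t),\phi_{t',i+1}(2t+1)\big).$$

Thus every stage must justify all earlier claims, and a lucky challenge never erases a false one.

Call $r$ *lucky* for $\omega_t$ if, for some $i$, the polynomial $\phi_{t,i}-f_i\circ\gamma_{t,i}$ is nonzero and vanishes at $r$. The set of lucky values depends only on the message, and has size at most $\beta$.

**Proposition 2.** *If $\Psi$ is true, one can choose each $\omega_t$ as a function of $r_1,\dots,r_{t-1}$ so that every resulting transcript is accepted. If $\Psi$ is false, then in every accepted transcript, $r_t$ is lucky for $\omega_t$ at all but at most $M$ stages.*

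*Proof.* Suppose $\Psi$ is true. At stage $t'$, condition (V2) prescribes at most $2(t'-1)$ values of each curve. They lie at distinct points and are determined by earlier stages. Interpolate these values, and set $\phi_{t',i}=f_i\circ\gamma_{t',i}$. Then (V1) holds, and (V2) follows from (4).

Suppose $\Psi$ is false, and an accepted transcript has stages $t_0<\dots<t_M$ whose challenges are not lucky. We show by induction that $v_{t_i,i}\ne f_i(\xi_{t_i,i})$. For $i=0$, this follows from (V1) and $f_0=0$.

Assume it holds for $i$, and put $t'=t_{i+1}$. By (V2) and (4), $\phi_{t',i+1}\ne f_{i+1}\circ\gamma_{t',i+1}$. As $r_{t'}$ is not lucky, these polynomials also differ at $r_{t'}$. This is the statement for $i+1$. The case $i=M$ contradicts (V1). ∎

### C.4 Proof of Lemma 3

**Construction.** Acceptance can be checked in polynomial time. The Cook–Levin construction therefore gives a 3-CNF $\Phi$ whose satisfying assignments, after dropping auxiliary variables, are exactly the encodings of accepted transcripts.

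Let $V_t$ be the set of variables encoding $\omega_t$. Let $b_0,\dots,b_{N\rho-1}$ be the variables encoding the challenges, with
$$r_t=\sum_{i=0}^{\rho-1}2^i\,b_{(N-t)\rho+i}.$$

Take the table system of $\Phi$, and add operations $\kappa_i,\kappa_i'$ for $1\le i\le N\rho$. Write $\kappa_0=\tau$, and $K_t=\kappa_{(N-t)\rho}$ for $0\le t\le N$. Add the constraints
$$\kappa'_{i+1}=\kappa_{i+1},\qquad\kappa_i=\kappa_{i+1}+\kappa'_{i+1}+y_{\{b_i\},1}\qquad(0\le i<N\rho),\tag{5}$$
$$\sum_\sigma\mathrm{del}_{U,\sigma}=K_{t-1}\qquad(t\in[N],\ \emptyset\ne U\subseteq V_t,\ |U|\le2S).\tag{6}$$

All coefficients lie in $\{-1,0,1\}$, and the system has polynomial size. Constraint (5) ties the challenges to the tick count. Constraint (6) limits how often a message can change.

**If $\Psi$ is true.** For $\tau\ge0$, let $r_1,\dots,r_N$ be the base-$Q$ digits of $\tau\bmod Q^N$, most significant first. Let $z(\tau)$ be a satisfying assignment that encodes the corresponding transcript from Proposition 2. Its restriction to $V_t$ depends only on $\lfloor\tau/Q^{N-t+1}\rfloor$.

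To reach $x^0$, play start and each $\mathrm{add}_{U,z(0)|_U}$ once. To pass from $x^{\tau-1}$ to $x^\tau$, first raise every $\kappa_i$ and $\kappa_i'$ to $\lfloor\tau/2^i\rfloor$. This makes $K_{t-1}=\lfloor\tau/Q^{N-t+1}\rfloor$.

Next, for each $U$, play $\mathrm{del}_{U,z(\tau-1)|_U}$ and $\mathrm{add}_{U,z(\tau)|_U}$. The one exception is that we skip a nonempty $U\subseteq V_t$ when $K_{t-1}$ has not changed. In that case $z(\tau)|_U=z(\tau-1)|_U$ already.

The tables now describe $z(\tau)$, and (5) and (6) hold. No operation is played twice in one step, so this is a run.

**If $\Psi$ is false.** Fix $X\ge0$ and a chain of valid vectors with $1\le s\le S$. By Proposition 1, each vector in the chain yields $s$ accepted transcripts. Let $R_t$ be the sum of their stage-$t$ challenges, taken as integers, and let $\Omega_t$ be the set of their stage-$t$ messages. We use three facts.

*(i) Along the chain, $\Omega_t$ is determined by $s$ and $K_{t-1}$.* Take $x\le x'$ in the chain with the same values of $s$ and $K_{t-1}$. For nonempty $U\subseteq V_t$ with $|U|\le S$, both vectors have
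$$\sum_\sigma\mathrm{del}_{U,\sigma}=K_{t-1},\qquad\sum_\sigma\mathrm{add}_{U,\sigma}=K_{t-1}+s.$$
Since $x\le x'$, the individual counts agree, and hence so do the tables on $U$.

Suppose a stage-$t$ message $\omega$ occurs for one vector but not for the other. For each of the other vector's at most $S$ messages, choose a variable of $V_t$ on which it differs from $\omega$. By (3), the two tables on the chosen variables differ, which is a contradiction.

*(ii) At some stage, all $s$ challenges are lucky for their messages.* By Proposition 2, each transcript rules out at most $M$ stages, and $N>sM$.

*(iii) For each $t$, there is an integer $E$ with $0\le E<SQ^{N-t}$ such that*
$$\tau=Q^{N-t+1}K_{t-1}+Q^{N-t}R_t+E.$$
Indeed, (3) and (5) give $K_t=QK_{t-1}+R_t$, and $K_N=\tau$. So $E=\sum_{t'>t}Q^{N-t'}R_{t'}\le s(Q^{N-t}-1)$.

We now count the tick values $\tau\le X$ in the chain. Choose $s$, and choose a stage $t$ as in (ii). By (iii), there are at most $X/Q^{N-t+1}+1$ possibilities for $K_{t-1}$. By (i), these choices fix $\Omega_t$. Each of the $s$ challenges at stage $t$ then lies in a fixed set of at most $S\beta$ lucky values, leaving at most $(S\beta)^S$ possibilities for $R_t$. Finally, there are at most $SQ^{N-t}$ possibilities for $E$.

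These choices determine $\tau$, so the number of tick values is at most
$$\sum_{t=1}^N S\left(\frac{X}{Q^{N-t+1}}+1\right)(S\beta)^S\,SQ^{N-t}\;\le\;\frac{NS^2(S\beta)^S}{Q}\,(X+Q^N)\;\le\;\frac XS+Q^N.$$
Since $Q^N=2^{N\rho}\le2^{|O|}$, the system is $(S,2^{|O|})$-sparse. ∎
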